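# Almost All Pseudo-Boolean Equalities with Coefficients up to $A\le 2^{\alpha n}$ Need Arc-Consistent Translations of Size $A^{\Omega(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pseudo-Boolean equality is a constraint $\sum_{i=1}^n a_ix_i=b$ over Boolean variables. If its coefficients lie in $\{1,\dots,A\}$, dynamic programming translates it into an arc-consistent CNF of size $O(n^2A)$.

This paper proves unconditional lower bounds for almost all choices of coefficients and all $b$ between $nA/10$ and $2nA/5$. For a small absolute constant $\alpha>0$ and growing $A\le2^{\alpha n}$, every arc-consistent translation has size $A^{\Omega(1)}$. For $n\le A\le n^{O(1)}$, it has size at least $A^{1-o(1)}$, so dynamic programming has the optimal exponent of $A$. At $A=\lfloor2^{\alpha n}\rfloor$, every polynomial-size translation has an inconsistent partial assignment that DPLL, without clause learning, needs $2^{\Omega(n/\log n)}$ steps to refute.

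## 1 Introduction

A Pseudo-Boolean equality, or PB-equality, is a constraint

$$Q:\quad a_1x_1+\cdots+a_nx_n=b,$$

where the $a_i$ and $b$ are positive integers and the $x_i$ are Boolean variables. To pass $Q$ to a SAT solver, one translates it into clauses, usually with auxiliary variables. One wants a small translation on which unit propagation notices whenever the current partial assignment cannot be extended to a solution.

For inequalities, both goals can be met [7]. For equalities, the BDD translation propagates fully, but its size grows linearly with the coefficients. The modular translation of Aavani, Mitchell and Ternovska [1] has polynomial size, but propagates fully only on some constraints. They observed that no efficient encoding handles every equality unless P = coNP, and they compared encodings by counting the constraints on which propagation succeeds. This leaves open whether some better encoding handles *most* equalities.

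We answer this question for coefficients of up to $\alpha n$ bits. Draw the $a_i$ independently and uniformly from $\{1,\dots,A\}$. With probability tending to one, the following hold for every $b\in[nA/10,\,2nA/5]$.

1. If $A\to\infty$ and $A\le2^{\alpha n}$, every arc-consistent translation has size $A^{\Omega(1)}$. Thus the BDD translation is optimal up to a polynomial. At the top of this range the bound is $2^{\Omega(n)}$.
2. In the same range, every translation of size $m$ has an inconsistent partial assignment whose DPLL refutations have at least $\frac14A^{\Omega(1/\log m)}$ leaves.
3. If $n\le A\le n^{O(1)}$, every arc-consistent translation has size at least $A\,e^{-O(\sqrt{\ln A})}$.

No complexity assumption is used. The translation may depend on $Q$ arbitrarily and may take any amount of time to construct.

Section 2 fixes the definitions and isolates a subproblem of $Q$. Section 3 proves a lower bound criterion for monotone circuits, which is behind the first two results. Section 4 constructs the partial assignments needed for the third. Section 5 discusses earlier work, and Section 6 states and proves the main theorems.

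## 2 Background

### 2.1 Notations

Logarithms written $\log$ are binary. The coefficients are independent and uniform in $\{1,\dots,A\}$, where $A=A(n)\to\infty$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$". An integer $b$ is *central* if $nA/10\le b\le2nA/5$. For a set $T$ of indices, $a(T)=\sum_{e\in T}a_e$.

Given a finite set $U$, the distribution $\mu_p$ includes each element of $U$ independently with probability $p$. A monotone circuit has binary AND and OR gates over variables and constants. We identify its inputs with subsets of $U$.

### 2.2 Valid Translation

A CNF $\Phi$ over $x_1,\dots,x_n$ and auxiliary variables is a *valid translation* of $Q$ if an assignment to $x_1,\dots,x_n$ extends to a model of $\Phi$ exactly when it satisfies $Q$. A pair $\langle v,C\rangle$ in the sense of [1] gives the translation $C\wedge v$. The *size* of $\Phi$ is its total number of variables, clauses and literal occurrences.

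### 2.3 Unit Propagation

Unit propagation, UP, starts with a set of literals. It derives $\ell$ from a clause containing $\ell$ once it has the negations of all the other literals of that clause. It reaches a *conflict* if it has the negations of all the literals of some clause.

A partial assignment to $x_1,\dots,x_n$ is *inconsistent* if no extension satisfies $Q$. A valid translation is *UP-detectable* if UP reaches a conflict from every inconsistent partial assignment. Arc-consistency requires this, and also that UP derive all forced input literals. Our lower bounds use only UP-detectability.

A *DPLL refutation* under a partial assignment is a binary tree that branches on input or auxiliary variables. At each leaf, UP must reach a conflict from the partial assignment and the decisions on the branch.

### 2.4 Canonical Form

We look for a hard subproblem among the indices $V_0=\{1,\dots,\lfloor n/20\rfloor\}$. The other variables serve to adjust the right-hand side.

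**Lemma 1.** *There is $\alpha_0>0$ such that, if $A\le2^{\alpha_0n}$, then w.h.p. every integer in $[nA/20,\,2nA/5]$ equals $a(T)$ for some $T$ disjoint from $V_0$.*

The proof is in Appendix A. Suppose its conclusion holds. Let $U\subseteq V_0$, let $t$ be a subset sum of $U$, and let $b$ be central. Since $t\le nA/20$, we can fix the variables outside $U$ so that $Q$ becomes $\sum_{e\in U}a_ex_e=t$.

For $Y\subseteq U$, let $\rho_Y$ extend this assignment by setting the variables in $U\setminus Y$ to false. Define the monotone function

$$f(Y)=1\iff a(T)=t\ \text{ for some }T\subseteq Y .$$

Then $\rho_Y$ is inconsistent exactly when $f(Y)=0$. The function $f$ does not depend on $b$.

The next lemma combines the simulation of UP in [9] with the nested propagation of [17].

**Lemma 2.** *Let $n$ be large and let $\Phi$ be a valid translation of size $m$. If every inconsistent $\rho_Y$ has a DPLL refutation with at most $2^j$ leaves, then $f$ has a monotone circuit with at most $m^{4(j+1)}$ gates.*

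**Proof** For a set $L$ of literals, let $R_0(L)$ say that UP reaches a conflict from $L$. To evaluate $R_j(L)$, close $L$ under the rule "add $\ell$ if $R_{j-1}(L\cup\{\neg\ell\})$", and then apply $R_0$. Each $R_j$ is monotone in $L$, and is false if some model of $\Phi$ satisfies $L$.

A refutation with at most $2^j$ leaves makes $R_j$ true. This is clear for one leaf. Otherwise the smaller subtree at the root has at most $2^{j-1}$ leaves, so the opposite decision belongs to the closure. We then apply induction to the other subtree.

Each closure takes at most $2m$ rounds. Hence $R_0$ has a monotone circuit with $O(m^3)$ gates, and $R_j$ needs $4m^2$ copies of $R_{j-1}$ and $O(m^3)$ further gates. Finally, $f(Y)=\neg R_j(\rho_Y)$, and De Morgan's laws make this circuit monotone in $Y$. ∎

Given positive integers $M\le A$, $q$ and $w$, let $U$ consist of the first $qw$ indices in $V_0$ whose coefficients lie in $(A-M,A]$. Given these indices, their coefficients are independent and uniform modulo $M$. Split $U$ into $w$ *blocks* of size $q$. A *transversal* has exactly one element in each block, and a *partial transversal* has at most one. Write $\binom{w}{\le h}=\sum_{j\le h}\binom wj$.

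**Lemma 3.** *Suppose $h<w$, $nM/A\ge50qw$, $nM/A\to\infty$, and $M\binom{w}{\le h}q^{2h-w}\to0$. Then w.h.p. $U$ exists, and there are a multiple $t$ of $M$ in $(w(A-M),wA]$ and a nonempty family $\mathcal T$ of transversals of sum $t$ such that*

$$\Pr_{T\in\mathcal T}[I\subseteq T]\le3w\,q^{-|I|}\qquad\text{for all }|I|\le h. \tag{1}$$

**Proof** The set $U$ exists by Chernoff's bound. For a partial transversal $I$ with $|I|\le h$, let $N_I$ count the transversals $T\supseteq I$ with $a(T)\equiv0\pmod M$. Two distinct transversals each have an element that the other lacks, so their residues are independent. Thus $N_I$ has mean $q^{w-|I|}/M$, and its variance is at most its mean.

There are at most $\binom w{\le h}q^h$ choices of $I$. By Chebyshev's inequality, w.h.p. every $N_I$ lies between $1/2$ and $3/2$ times its mean. The transversals counted by $N_\emptyset$ have at most $w$ different sums. Take $t$ to be the most common one, and $\mathcal T$ to be the transversals of sum $t$. ∎

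## 3 Proposed Method

In this section $U$ is an arbitrary finite set. We show that monotone circuits cannot cheaply separate a well-spread small set from a random set of constant density.

**Theorem 1.** *For every $p_0\in(0,1)$ there is $C$ with the following property. Let $d\ge1$ and $w\ge5d$ be integers, let $q\ge(w/d)^C$, and let $|U|\le q^2d/2$. Let $T$ be a random subset of $U$ with $|T|\le w$ and*

$$\Pr[I\subseteq T]\le2^dq^{-|I|}\qquad\text{for all }|I|\le5d .$$

*Suppose a monotone circuit accepts $T$ with probability at least $1/2$ and accepts $Y\sim\mu_{p_0}$ with probability at most $q^{-d}$. Then it has more than $q^{d/40}$ gates.*

We follow Razborov's method of approximations [19], with different approximators. A gate is represented by a family of sparse sets $y$, each carrying a low-degree polynomial that equals 1 on all subsets of $y$. A small value of this polynomial at $T$ explains why $T\not\subseteq y$.

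### 3.1 Approximators

Let $p\le p_0/2$ be a small positive constant, chosen in Lemma 6 in terms of $p_0$ alone. Put

$$D=5d,\qquad N=\binom w{\le D},\qquad\varepsilon=q^{-d/40},\qquad\beta=\varepsilon^{123}.$$

Since $N\le(w/d)^D$, a large enough $C$ gives

$$2^dNp^{-D}\le1/\varepsilon,\qquad\varepsilon\le1/1000 .$$

For $I,z\subseteq U$ and $g:2^U\to\mathbb R$, define

$$\xi_I(z)=\prod_{e\in I}\Big(\frac{1[e\in z]}p-1\Big),\qquad g[I]=\mathbb E_{z\sim\mu_p}\,g(z)\xi_I(z),\qquad\Pi_jg(T)=\sum_{I\subseteq T,\ |I|\le j}g[I].$$

Parseval's identity gives $\sum_Ip^{|I|}g[I]^2\le\mathbb E_{\mu_p}g^2$. By Cauchy–Schwarz and the assumption on $T$, for $0\le j\le D$,

$$\mathbb E_T\Big(\sum_{I\subseteq T,\ j\le|I|\le D}|g[I]|\Big)^2\le N\sum_{j\le|I|\le D}2^dq^{-|I|}g[I]^2\le\varepsilon^{-1}q^{-j}\,\mathbb E_{\mu_p}g^2. \tag{2}$$

**Definition 1.** A *certificate* for $y\subseteq U$ is a function

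$$\pi_y(T)=\sum_{I\subseteq T,\ |I|\le d}c_y(I),$$

where $c_y(\emptyset)=1$, $|c_y(I)|\le2^d/\varepsilon$, and $c_y(I)=0$ whenever $I$ meets $y$. An *approximator* is a family $G\subseteq2^U$ with a certificate for each $y\in G$.

Note that $|\pi_y(T)|\le N2^d/\varepsilon\le\varepsilon^{-2}$.

**Definition 2.** An approximator $G$ *accepts* $T$ if

$$\Pr_{y\sim\mu_p}\big[\,y\in G\text{ and }|\pi_y(T)|>\varepsilon^3\,\big]\le\varepsilon^{10}.$$

A family $G$ *rejects* $Y$ if $\Pr[y\notin G]\le\beta$, where $y$ keeps each element of $Y$ independently with probability $p/p_0$. *Weak* acceptance and rejection allow $2\varepsilon^{10}$ and $2\beta$, respectively.

**Lemma 4.** *Let $G$ be an approximator and $W$ the event that it weakly accepts $T$. For every family $H\subseteq2^U$,*

$$\mathbb E_T\Big[1_W\cdot\max\{|\Pi_d1_H(T)|-3\varepsilon^5,\,0\}^2\Big]\le3\varepsilon^{-1}\mu_p(H\setminus G)+\varepsilon^{29}.$$

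**Proof** Let $g=1_{H\cap G}$ and $\Xi(T,z)=\sum_{J\subseteq T,\,|J|\le D}\xi_J(z)$. Then $\Pi_Dg(T)=\mathbb E_z[g\,\Xi]$ and $|\Xi|\le Np^{-D}\le1/\varepsilon$. Write

$$\Pi_d1_H=\Pi_d1_{H\setminus G}-(\Pi_Dg-\Pi_dg)+\mathbb E_z\big[g\,\Xi\,\pi_z^2\big]-\mathbb E_z\big[g\,\Xi\,(\pi_z^2-1)\big].$$

By (2), the first two terms have mean squares at most $\varepsilon^{-1}\mu_p(H\setminus G)$ and $\varepsilon^{-1}q^{-d}=\varepsilon^{39}$. On $W$, the third term has absolute value at most

$$\varepsilon^{-1}(\varepsilon^6+2\varepsilon^{10}\varepsilon^{-4})=3\varepsilon^5 .$$

For the fourth term, expand

$$\pi_z(T)^2-1=\sum_{\emptyset\ne I\subseteq T,\ |I|\le2d}c'_z(I),\qquad c'_z(I)=\sum_{I_1\cup I_2=I}c_z(I_1)c_z(I_2),$$

where $|I_1|,|I_2|\le d$. We have $|c'_z(I)|\le\varepsilon^{-4}$, and $c'_z(I)=0$ if $I$ meets $z$. Set $g_I(z)=g(z)c'_z(I)$, taken to be zero outside $G$.

Fix $e\in I\subseteq T$. Wherever $g_I(z)\ne0$ we have $\xi_{\{e\}}(z)=-1$. So the terms $J$ and $J\cup\{e\}$ of $\Xi$ cancel for $e\notin J$ and $|J|<D$, and only terms with $|J|=D$ remain. The fourth term is therefore bounded in absolute value by

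$$\sum_{\emptyset\neq I\subseteq T,\ |I|\le2d}\ \ \sum_{J\subseteq T,\ |J|=D}|g_I[J]| .$$

Apply Cauchy–Schwarz to the at most $N$ sets $I$, and then extend the outer sum to all nonempty $I\subseteq U$ of size at most $2d$. There are at most $q^{4d}$ of these, since $|U|\le q^2d/2$. By (2), the mean square is at most

$$N\cdot q^{4d}\cdot\varepsilon^{-1}q^{-5d}\cdot\varepsilon^{-8}\le\varepsilon^{30}.$$

The lemma follows from $(u_1+u_2+u_3)^2\le3(u_1^2+u_2^2+u_3^2)$. ∎

### 3.2 Restoring the Error Bounds

Combining two approximators can double their errors. The following operation undoes this. For a family $G$ and a set $y$, let

$$H_y=\Big\{z:\ \Pr_{z'\sim\mu_p}\big[(z\setminus y)\cup(z'\cap y)\notin G\big]\le\varepsilon^{30}\Big\},\qquad G^*=\{y:\mu_p(H_y)\ge\varepsilon\}.$$

Membership in $H_y$ depends only on $z\setminus y$. Averaging over $z\setminus y$ gives

$$\mu_p(H_y\setminus G)\le\varepsilon^{30}. \tag{3}$$

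For $y\in G^*$, put $\pi_y=\Pi_d1_{H_y}/\mu_p(H_y)$. This is a certificate for $y$. Indeed, its constant term is 1, the coefficient $1_{H_y}[I]$ vanishes when $I$ meets $y$, and $|1_{H_y}[I]|\le\mathbb E|\xi_I|\le2^{|I|}$. So $G^*$ is an approximator.

**Lemma 5.** *Let $G'$ be an approximator and let $G\subseteq G'$. The probability that $G'$ weakly accepts $T$ while $G^*$ does not accept $T$ is at most $\varepsilon^3$.*

**Proof** Fix $y\in G^*$. If $|\pi_y(T)|>\varepsilon^3$, then $|\Pi_d1_{H_y}(T)|>\varepsilon^4\ge3\varepsilon^5+\varepsilon^4/2$. Apply Lemma 4 to $G'$ and $H_y$. By (3), its right-hand side is at most $4\varepsilon^{29}$. So the probability that $G'$ weakly accepts $T$ and $|\pi_y(T)|>\varepsilon^3$ is at most $16\varepsilon^{21}$. Averaging over $y$ and applying Markov's inequality gives the bound $16\varepsilon^{11}\le\varepsilon^3$. ∎

For rejection we use the General Hypercontractivity Theorem [18, Chapter 10]. On a finite product space in which every outcome of every coordinate has probability at least $\lambda$, it states that the noise operator $\mathrm T_\eta$ satisfies $\|\mathrm T_\eta g\|_k\le\|g\|_2$ for $k>2$ and $0\le\eta\le\lambda^{1/2-1/k}/\sqrt{k-1}$.

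We need the following consequence. Let $(u_e,v_e)$ be independent, identically distributed pairs of nonconstant bits. Suppose $u_e$ takes each value with probability at least $\lambda$, and the correlation coefficient $\eta$ of $u_e$ and $v_e$ satisfies $|\eta|\le\lambda^{1/2-1/k}/\sqrt{k-1}$. Then every event $\mathcal E$ determined by $v$ satisfies

$$\mathbb E_u\big[\Pr(\mathcal E\mid u)^k\big]\le\Pr(\mathcal E)^{k/2}. \tag{4}$$

This holds because conditioning on $u$ sends each orthonormal character of $v$ of degree $j$ to $\eta^j$ times the corresponding character of $u$.

**Lemma 6.** *If $p$ is small enough in terms of $p_0$, then for every family $G$, the probability that $G$ weakly rejects $Y\sim\mu_{p_0}$ while $G^*$ does not reject $Y$ is at most $\varepsilon^3$.*

**Proof** Draw $y,z\sim\mu_p$ independently. Obtain $Y$ from $y\cup z$ by adding elements independently, at the rate that makes $Y\sim\mu_{p_0}$. Given $Y$, each of $y$ and $z$ is distributed as the subset in Definition 2.

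First fix a weakly rejected $Y$, and put $\sigma=p/p_0$. For $e\in Y$, the bits $1[e\in y]$ and $1[e\in z]$ have mean $\sigma$. Their correlation has absolute value $\sigma(1-p_0)/(1-\sigma)\le2\sigma$. For small $p$ we may therefore apply (4) with $k=4$ and $\lambda=\sigma$. Writing $\phi(y)=\Pr[z\notin G\mid y,Y]$, we get

$$\Pr_y\big[\phi(y)>\varepsilon^{30}/2\ \big|\ Y\big]\le16\varepsilon^{-120}(2\beta)^2\le\beta/2. \tag{5}$$

Given $y$ and $Y$, the set $z\cap y$ has distribution $\mu_p$ on $y$ and is independent of $z\setminus y$. By Markov's inequality, $\phi(y)\le\varepsilon^{30}/2$ thus implies

$$\Pr[z\in H_y\mid y,Y]\ge1/2. \tag{6}$$

Call a pair $(y,Y)$ *exceptional* if $y\notin G^*$ and (6) holds. Now fix $y\notin G^*$ and let $Y$ vary. For $e\notin y$, the bit $1[e\in Y]$ has mean $p_1=(p_0-p)/(1-p)\in[p_0/2,p_0]$. Its correlation with $1[e\in z]$ is

$$\sqrt{\frac{p(1-p_1)}{(1-p)p_1}},$$

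which tends to zero with $p$. For small $p$, (4) applies with $k=512$. Since $\mu_p(H_y)<\varepsilon$, the pair is exceptional with probability at most $2^{512}\varepsilon^{256}\le\varepsilon^{128}$.

Hence, except for sets $Y$ of total probability $2\varepsilon^{128}/\beta\le\varepsilon^3$, the conditional probability of an exceptional pair is at most $\beta/2$. If such a $Y$ is weakly rejected, (5) and (6) give $\Pr[y\notin G^*\mid Y]\le\beta$. ∎

### 3.3 Proof of Theorem 1

Suppose the circuit has at most $1/\varepsilon$ gates. We assign an approximator to every node.

- The variable $e$ gets $\{y:e\notin y\}$, with certificates $1-1[e\in T]$. It accepts every $T$ containing $e$ and rejects every $Y$ not containing $e$.
- The constant 1 gets the empty family. The constant 0 gets $2^U$, with certificates equal to 1.
- An AND gate whose inputs have approximators $G_1,G_2$ gets $(G_1\cup G_2)^*$.
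- An OR gate gets $(G_1\cap G_2)^*$.

Give each member of $G_1\cup G_2$ one of its existing certificates. This approximator weakly accepts every $T$ accepted by both $G_1$ and $G_2$, and it rejects every $Y$ rejected by either. By Lemmas 5 and 6, the approximator of the AND gate keeps these acceptances and rejections, except with probability $\varepsilon^3$ on each side.

At an OR gate, apply Lemma 5 once with $G'=G_1$ and once with $G'=G_2$. Every $T$ accepted by either input stays accepted, except with probability $2\varepsilon^3$. Every $Y$ rejected by both is weakly rejected by $G_1\cap G_2$, so Lemma 6 applies.

Let $G$ be the approximator at the output. Summing the errors over all gates, $G$ accepts $T$ with probability at least $1/2-2\varepsilon^2\ge1/3$. It fails to reject $Y$ with probability at most $q^{-d}+\varepsilon^2$. The subset $y$ of $Y\sim\mu_{p_0}$ in Definition 2 has distribution $\mu_p$, so

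$$\mu_p(2^U\setminus G)\le\beta+q^{-d}+\varepsilon^2\le2\varepsilon^2 .$$

Apply Lemma 4 with $H=2^U$, for which $\Pi_d1_H=1$. It gives $\frac13(1-3\varepsilon^5)^2\le6\varepsilon+\varepsilon^{29}$, a contradiction. ∎

## 4 Modular Tests for Polynomial Coefficients

The sharp exponent needs inconsistent assignments with arithmetic structure. We build them from tests modulo 1. A set defined by one test is inconsistent but may miss a given family of solutions. We make this much less likely by using many tests and letting each variable fail a few.

Fix an integer $c\ge1$ and assume $n\le A\le n^c$. Throughout this section $n$ is large, and constants depend only on $c$.

### 4.1 Parameters

Set

$$q=\lfloor A^{1/(3c)}\rfloor,\qquad\delta=\frac1{24c},\qquad d=96c^2,\qquad w=5d,$$

and let $M$ be a prime in $[A/(4w),A/(2w)]$. Then $q\le n^{1/3}$ and $A\le q^{4c}=q^{\delta d}$. Lemma 3 applies with $h=2d$ and supplies $U$, $t$ and $\mathcal T$.

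Since $(w+1)M\le A$ and $w(A-M)<t\le wA$, every subset of $U$ with sum $t$ has exactly $w$ elements.

For each $1\le j\le d$, fix a real trigonometric polynomial $\psi_j$ on $(\mathbb R/\mathbb Z)^j$ that is at most the indicator of $(0,1/w)^j$ and has constant term at least $2\kappa$. Here $\kappa\in(0,1)$ is a constant. Such a polynomial is obtained by uniformly approximating a continuous bump and subtracting the error bound. Let $h_0$ bound the absolute values of all coordinates of their frequencies.

**Observation 1.** *W.h.p. both of the following hold.*

1. *The coefficients in $U$ are distinct.*
2. *Take any $12c$ blocks, any nonzero integers $h_j$ with $|h_j|\le h_0$, and any residue modulo $M$. At most $2q^{12c}/M$ choices of one element $e_j$ from each of these blocks give $\sum_jh_ja_{e_j}$ that residue.*

**Proof** The first statement fails with probability at most $(qw)^2/M=o(1)$. For the second, distinct choices give independent uniform residues, because $M$ is a prime larger than $h_0$. Chebyshev's inequality and a union bound give failure probability $O(M^2/q^{12c})=o(1)$. ∎

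From now on, fix coefficients with these properties. Let $K$ be a parameter with $3w<K\le\sqrt q$, to be chosen in Section 4.3.

### 4.2 Flat Families

**Definition 3.** A nonempty $P\subseteq\mathcal T$ is *$(I,\Lambda)$-flat* if all its members contain $I$ and

$$\Pr_{T\in P}[I'\subseteq T]\le\Lambda\,q^{-|I'|}\min\{q^{\delta|I'|},\,M/K\}$$

for every partial transversal $I'$ with $1\le|I'|\le d$ that lies in blocks not met by $I$. A *piece with core $I$* is an $(I,6w)$-flat family with $|I|\le d$.

A subfamily containing a fraction $\eta$ of an $(I,\Lambda)$-flat family is $(I,\Lambda/\eta)$-flat.

**Lemma 7.** *Every $B\subseteq\mathcal T$ with $|B|\ge(K/M)|\mathcal T|$ contains a piece.*

**Proof** Among partial transversals $I$ with $|I|\le2d$, choose one maximizing

$$q^{(1-\delta)|I|}\Pr_{T\in\mathcal T}[T\in B,\ I\subseteq T].$$

The maximum is at least $K/M$, as $I=\emptyset$ shows, and it is at most $3wq^{-\delta|I|}$ by (1). Since $q^{\delta d}\ge M$ and $K>3w$, we have $|I|<d$.

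Let $P=\{T\in B:I\subseteq T\}$, and let $I'$ be as in Definition 3. Maximality gives $\Pr_P[I'\subseteq T]\le q^{-(1-\delta)|I'|}$. Also $|P|\ge(K/M)q^{-|I|}|\mathcal T|$, so (1) gives $\Pr_P[I'\subseteq T]\le3w(M/K)q^{-|I'|}$. ∎

### 4.3 Tests

Put $\bar a_e=wa_e-t$. An element $e\in U$ *passes* $\theta\in[0,1)$ if the fractional part of $\theta\bar a_e$ lies in $(0,1/w)$. For a set $S$ of blocks, $T_S$ denotes the part of $T$ in those blocks.

**Lemma 8.** *There is a constant $C_0\ge1$, independent of $K$, with the following property. Let $P$ be $(I,\Lambda)$-flat, and let $S$ be a set of at most $d$ blocks not met by $I$. For uniform $\theta$, except with probability $C_0\Lambda/K$, at least a fraction $\kappa$ of the members $T\in P$ have all elements of $T_S$ passing $\theta$.*

**Proof** Assume $S\ne\emptyset$, and write $e_j$ for the element of $T$ in block $j$. Consider a nonzero frequency $(h_j)_{j\in S}$ of $\psi_{|S|}$, with $s$ nonzero coordinates. Let $L(T)=\sum_jh_j\bar a_{e_j}$. We claim that $L$ takes any given value on at most a fraction $2\Lambda/K$ of $P$.

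If $s<12c$, at most $q^{s-1}$ choices in the $s$ relevant blocks give that value, because the coefficients are distinct. Each has probability at most $\Lambda q^{-s+1/2}$, for a total of at most $\Lambda/\sqrt q\le\Lambda/K$.

If $s\ge12c$, Observation 1 allows at most $2q^s/M$ choices. Each has probability at most $\Lambda q^{-s}M/K$. This proves the claim.

Consequently, for independent uniform $T,T'\in P$,

$$\mathbb E_\theta\Big|\mathbb E_{T\in P}\,e^{2\pi i\theta L(T)}\Big|^2=\Pr[L(T)=L(T')]\le2\Lambda/K .$$

The fraction in the lemma is at least $\mathbb E_{T\in P}\,\psi_{|S|}\big((\theta\bar a_{e_j})_{j\in S}\big)$. The constant term contributes at least $2\kappa$. The remaining terms have total mean square $O(\Lambda/K)$. Markov's inequality finishes the proof. ∎

Now set

$$k=\lceil\sqrt{\ln A}\rceil,\qquad r=wk+1,\qquad\Lambda_0=6w2^w,\qquad K=2^{w+1}C_0\Lambda_0\,\kappa^{-r}e^{(c+w+3)k}.$$

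Then $K=e^{O(\sqrt{\ln A})}$, so $3w<K\le\sqrt q$ as required. Draw $\theta_1,\dots,\theta_r$ independently and uniformly. Let $Y$ be the set of elements of $U$ that fail at most $k$ of these tests.

**Proposition 1.** *We always have $f(Y)=0$. Moreover, let $P$ be $(I,\Lambda_0)$-flat, and let $S$ be a set of at most $d$ blocks not met by $I$. Except with probability $A^{-(c+w+3)}$, some $T\in P$ has $T_S\subseteq Y$.*

**Proof** Suppose $T\subseteq Y$ has sum $t$. Then $|T|=w$ and $\sum_{e\in T}\bar a_e=0$. Its elements fail at most $wk<r$ tests in total, so they all pass some $\theta_j$. The fractional parts of the numbers $\theta_j\bar a_e$ then have a sum that lies in $(0,1)$ and is an integer, which is impossible.

For the second statement, start with $P$ and examine the tests in order. If at least a fraction $\kappa$ of the current family has all of $T_S$ passing the test, keep only those members. Otherwise skip the test and leave the family unchanged.

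The current family is always $(I,\Lambda_0\kappa^{-r})$-flat and is independent of the next test. By Lemma 8, each test is skipped with conditional probability at most $2^{-(w+1)}e^{-(c+w+3)k}$. So the probability of at least $k$ skips is at most

$$2^r\,2^{-(w+1)k}e^{-(c+w+3)k^2}\le A^{-(c+w+3)}.$$

If there are fewer skips, every member of the final, nonempty family has $T_S\subseteq Y$. ∎

## 5 Previous Work

### 5.1 Translations

Dynamic programming enforces arc-consistency on a PB-equality [22]. Its decision diagram has $O(n^2A)$ nodes, and decision diagrams have arc-consistent translations of linear size [4]. The modular translation of [1] has size $O(n\log^2(nA))$. The counting argument in [1] concerns what UP infers on particular constraints with $A>2^n$. Our results concern smaller $A$, almost all coefficients, and all partial assignments.

### 5.2 Lower Bounds

Bessiere, Katsirelos, Narodytska and Walsh [9] connected propagation with monotone circuits and obtained a superpolynomial bound for AllDifferent. Gwynne and Kullmann [16] obtained one for systems of XOR constraints.

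Worst-case bounds for equalities can be derived by encoding a hard problem in the coefficients. For example, one can combine the reduction from clique in [3] with the bounds of [5]. Under SETH, the linear dependence on the target in Subset Sum is optimal in the worst case [2], and [13] proves monotone versions of related fine-grained conjectures. Reductions of this kind do not produce random coefficients. Chvátal [14] treated random knapsack instances, for a specific class of recursive algorithms rather than arbitrary translations.

Monotone lower bounds based on sunflowers reach roughly $2^{\sqrt{|U|}}$ [12, 21]. Cavalar et al. [11] discuss this limit and the problem of reaching $2^{\Omega(|U|)}$. The function $f$ used in Section 6.1 has only $|U|=O(\log A)$ variables, so we need a bound of the latter strength. Theorem 1 provides it.

Several ingredients come from earlier work. The gate-by-gate argument is Razborov's [19]. The truncated likelihood ratio $\Xi$ is the one used in pseudo-calibration [8]. Lemma 7 is a form of the standard extraction of a spread subfamily [6]. Section 6.2 follows the style of the dag-like simulation in [15]. The set $Y$ of Section 4.3 resembles Ruzsa's niveau sets [20], and Appendix A uses the Fourier method of [10].

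### 5.3 Summary

The table gives the bounds on the minimum size of an arc-consistent translation, for almost all coefficients and every central $b$.

| Range of $A$ | Lower bound (this paper) | Upper bound (BDD) |
|---|---|---|
| $A\to\infty$, $A\le2^{\alpha n}$ | $A^{\Omega(1)}$ | $O(n^2A)$ |
| $n\le A\le n^{O(1)}$ | $A\,e^{-O(\sqrt{\ln A})}$ | $O(n^2A)$ |

## 6 Performance of Unit Propagation

### 6.1 Hardness Result

**Theorem 2.** *There are absolute constants $\alpha,\gamma>0$ such that, if $A\to\infty$ and $A\le2^{\alpha n}$, then w.h.p. the following hold for every central $b$.*

1. *Every UP-detectable translation of $Q$ has size at least $A^\gamma$.*
2. *For every valid translation of size $m$, there is an inconsistent partial assignment under which every DPLL refutation has at least $\frac14A^{\gamma/\log m}$ leaves.*

**Proof** Let $p_0=1/2000$, and let $C$ be given by Theorem 1. Fix a large integer $q$, in particular one with $q\ge(80\log q)^C$ and $q\ge160\log q$. Let $\alpha=\min\{\alpha_0,1/(200q^2)\}$, and set

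$$M=\lfloor A/q\rfloor,\qquad w=\Big\lceil\frac{\log M}{\log(q/2)}\Big\rceil,\qquad d=\Big\lfloor\frac w{40\log q}\Big\rfloor .$$

Then $w\to\infty$ and $2^w\le q^w/M\le q2^w$.

*Positive inputs.* For $h=5d$ we have $q^{2h}\le2^{w/4}$ and, as $q$ is large, $\binom w{\le h}\le2^{w/2}$. Also $nM/A\ge50qw$ by the choice of $\alpha$. So Lemma 3 supplies $U$, $t$ and $\mathcal T$. A uniform $T\in\mathcal T$ has $f(T)=1$. Since $3w\le2^d$ for large $n$, it is spread as Theorem 1 requires.

*Negative inputs.* All coefficients in $U$ lie in $(A-M,A]$. Hence a subset of sum $t$ has between $w/2$ and $w(1+2/q)$ elements. Let $Z$ be the sum of $p_0^{|S|}$ over all $S\subseteq U$ of these sizes with $a(S)\equiv0\pmod M$. Then $\Pr_{Y\sim\mu_{p_0}}[f(Y)=1]\le Z$.

Take the expectation over the coefficients. Using $(eq)^{2/q}\le2$,

$$\mathbb EZ\le\frac{p_0^{w/2}(eq)^{w(1+2/q)}}M\le q\,(4e\sqrt{p_0})^w\le q\,4^{-w}.$$

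So w.h.p. $Z\le2^{-w}\le q^{-d}$.

*The bound.* For large $n$ we have $w/d\le80\log q$. This gives $q\ge(w/d)^C$ and $|U|=qw\le q^2d/2$. By Theorem 1, every monotone circuit for $f$ has more than

$$q^{d/40}\ge2^{w/3200}\ge A^{4\gamma}$$

gates, for a constant $\gamma>0$.

By Lemma 1, this one function serves for every central $b$. Lemma 2 with $j=0$ gives the first statement. For the second, suppose every inconsistent $\rho_Y$ has a refutation with at most $L$ leaves. Lemma 2 with $j=\lceil\log L\rceil$ gives $\log L+2\ge\gamma\log A/\log m$. ∎

Every translation has size at least $n$. So in this range the minimum size of an arc-consistent translation is w.h.p. $(nA)^{\Theta(1)}$.

### 6.2 The Exponent for Polynomial Coefficients

Passing through circuits loses a polynomial factor, so here we analyze UP directly. The argument also bounds the number of variables.

**Theorem 3.** *For every integer $c\ge1$ there is $C_1$ such that, if $n\le A\le n^c$, then w.h.p. the following holds for every central $b$. Every UP-detectable translation of $Q$ with at most $A^c$ clauses has at least $A\,e^{-C_1\sqrt{\ln A}}$ variables. In particular, every UP-detectable translation has at least that size.*

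**Proof** Assume the conclusion of Lemma 1, and use the setting of Section 4. Let $\Phi$ be a valid translation with at most $A^c$ clauses and at most $M/(4K)$ variables. We find an inconsistent $\rho_Y$ from which UP reaches no conflict. This suffices, since $M/(4K)=A\,e^{-O(\sqrt{\ln A})}$.

For each $T\in\mathcal T$, fix a model of $\Phi$ that agrees with the fixed assignment outside $U$ and sets exactly the variables of $T$ to true inside $U$. For a literal $\ell$, let $B_\ell$ be the set of $T$ whose model falsifies $\ell$.

*Removing solutions.* Start with $\mathcal T'=\mathcal T$. While some $T\in B_\ell\cap\mathcal T'$ lies in no piece contained in $B_\ell\cap\mathcal T'$, remove $T$ from $\mathcal T'$ and charge it to $\ell$.

The family charged to $\ell$ contains no piece. Otherwise the first member of that piece to be removed would not have been eligible for removal. By Lemma 7, each literal is charged fewer than $(K/M)|\mathcal T|$ members. There are at most $M/(2K)$ literals, so in the end $|\mathcal T'|\ge|\mathcal T|/2$. By (1), $\mathcal T'$ is $(\emptyset,6w)$-flat.

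Say that $I$ is a *core of $\ell$* if $B_\ell\cap\mathcal T'$ contains a piece with core $I$. By construction, every member of $B_\ell\cap\mathcal T'$ contains a core of $\ell$. Given $Y$, call $\ell$ *protected* if it has a core contained in $Y$.

*Choosing $Y$.* We claim that some $Y$ with $f(Y)=0$ satisfies the following for every clause $E$.

- (i) Some $\ell'\in E$ has $\neg\ell'$ protected.
- (ii) If $\ell\in E$ is protected, then some $\ell'\in E\setminus\{\ell\}$ has $\neg\ell'$ protected.

For (ii), fix $E$, a literal $\ell\in E$ and a core $I$ of $\ell$. Fix a piece $P\subseteq B_\ell\cap\mathcal T'$ with core $I$. The model of each $T\in P$ satisfies some $\ell'\in E\setminus\{\ell\}$. So $T\in B_{\neg\ell'}\cap\mathcal T'$, and $T$ contains a core $I(T)$ of $\neg\ell'$.

Let $S_0$ be the set of blocks most often occupied by $I(T)$, and keep the members of $P$ with this set. They form an $(I,\Lambda_0)$-flat family. Let $S$ be $S_0$ without the blocks met by $I$.

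Only now draw $Y$ as in Section 4.3. By Proposition 1, except with probability $A^{-(c+w+3)}$, some kept $T$ has $T_S\subseteq Y$. If $I\subseteq Y$, then $I(T)\subseteq Y$, and the corresponding $\neg\ell'$ is protected.

For (i), use the same argument with $P=\mathcal T'$, $I=\emptyset$ and $\ell'$ ranging over all of $E$. In total there are at most $A^c(2A+1)(q+1)^w\le A^{c+w+2}$ cases. A union bound proves the claim.

*Running UP.* No literal of $\rho_Y$ is protected. A literal that fixes a variable outside $U$ has $B_\ell=\emptyset$. For the literal $\neg x_e$ with $e\in U\setminus Y$, all members of $B_\ell$ contain $e$. Since $6wq^{\delta-1}<1$, flatness forces every core of this literal to contain $e$.

By (ii) and induction on the derivation, UP derives no protected literal. By (i), it then reaches no conflict, although $\rho_Y$ is inconsistent. ∎

## 7 Conclusion and Future Work

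For almost all PB-equalities with a central right-hand side and growing $A\le2^{\alpha n}$, no arc-consistent translation improves on dynamic programming by more than a polynomial. For $n\le A\le n^{O(1)}$, none improves its exponent of $A$.

Some upper limit on $A$ is necessary. For $A\ge2^n$, a fixed $b$ has at most one solution on average, and listing the solutions gives a small translation. We do not treat the range $2^{\alpha n}<A<2^n$, and we do not determine the exact exponent for superpolynomial $A$. Our DPLL bound does not cover clause learning. Extending it to general resolution, for every translation, remains open.

## Appendix A: Lemma 1 (Proof)

Let $V_1$ consist of the $g=\lfloor n/20\rfloor$ indices after $V_0$, and let $V_2$ consist of the rest. Put $s=a(V_1)/2$. We first show that w.h.p. every integer $u$ with $|u-s|\le A$ is a subset sum of $V_1$.

The fraction of subsets of $V_1$ with sum $u$ equals

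$$\int_{-1/2}^{1/2}\cos\big(2\pi\theta(u-s)\big)\prod_{e\in V_1}\cos(\pi\theta a_e)\,d\theta .$$

The integrand is nonnegative for $|\theta|\le1/(8A)$, and it is at least $1/2$ for $|\theta|\le1/(8nA)$. So the range $|\theta|\le1/(8A)$ contributes at least $1/(8nA)$.

For $1/(8A)\le|\theta|\le1/2$ and large $A$,

$$\mathbb E\cos^2(\pi\theta a_e)\le\frac12+\frac{|\sin\pi\theta A|}{2A|\sin\pi\theta|}\le0.99 .$$

For $|\theta|\ge1/A$, this follows from $|\sin\pi\theta|\ge2|\theta|$. For smaller $|\theta|$, the ratio $|\sin\pi\theta A|/(A|\sin\pi\theta|)$ is at most $\frac{\sin(\pi/8)}{\pi/8}+o(1)<0.98$.

By independence and Markov's inequality, the integral of $\prod_e|\cos(\pi\theta a_e)|$ over this range is w.h.p. at most $0.996^g$. This bound does not depend on $u$, and it is less than $1/(8nA)$ if $\alpha_0$ is small enough. So every such $u$ is a subset sum of $V_1$.

Since $|V_2|\ge0.9n$, w.h.p. $a(V_2)\ge2nA/5$. Let $b'$ be an integer in $[nA/20,\,2nA/5]$. Then $0\le b'-s\le a(V_2)$, so some prefix of $V_2$ has sum within $A$ of $b'-s$. Subtracting this prefix sum from $b'$ leaves an integer within $A$ of $s$, which is a subset sum of $V_1$. ∎
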